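\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Assumption}{H.\!\!}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Example}{Example}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]

\def\cD{\mathcal{D}}
\def\cH{\mathcal{H}}
\def\cO{\mathcal{O}}
\def\cX{\mathcal{X}}
\def\sE{\mathbb{E}}
\def\sN{\mathbb{N}}
\def\sR{\mathbb{R}}
\def\del{\partial}
\def\eps{\varepsilon}
\def\bl{{\boldsymbol{\lambda}}}
\def\Sl{S^{\lambda}_{\max}}
\newcommand{\ip}[2]{\langle #1 ; #2 \rangle}

\begin{document}

\title{A short proof of the error bounds for\\ Asymptotic Randomised Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
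\maketitle

\begin{abstract}
Cohen and Treetanthiploet showed that the entropy-regularised value of a Bayesian bandit with small posterior uncertainty is approximated by a multiple of the smooth maximum of an explicit index, and that the associated Asymptotic Randomised Control (ARC) policy is nearly optimal. We prove their theorem from a one-step estimate and a telescoping sum. The argument removes one term from their error bound. We also give a direct proof of their bound for the unregularised problem.
\end{abstract}

\section{Introduction}

An agent who learns while acting must value each action both for its reward and for what it reveals. In a Bayesian multi-armed bandit, this leads to a control problem whose state is the posterior distribution. For independent arms, the problem is solved by the index of Gittins and Jones \cite{GJ}. For correlated arms, one usually has to approximate.

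Cohen and Treetanthiploet \cite{CT} obtain an approximation when the posterior uncertainty $d$ is small. Following Reisinger and Zhang \cite{RZ} and Wang, Zariphopoulou and Zhou \cite{WZZ}, they add an entropy with weight $\lambda$ to the reward. Their main theorem\footnote{All numbering and comparisons refer to the arXiv version of \cite{CT} dated September 2022. We have not been able to compare with the proofs in the 2026 journal version.} \cite[Theorem 2.1]{CT} gives an explicit approximate value and an explicit policy, each with error $\cO\big(\|d\|^3(1+\lambda^{-2}+\lambda^{-3}\|d\|)\big)$. The proof treats finite horizons by induction, and then reaches the infinite horizon through two Tauberian theorems and a coupling of policies.

The purpose of this note is to give a simpler proof, based on two observations. First, the learning premium contributes to the approximate value a term which barely changes in one step, so only the smooth maximum of the immediate rewards needs to be expanded. Second, once this is known, Fenchel's inequality bounds the rewards of every policy by a telescoping series, and it is an equality for the ARC policy. We need no auxiliary control problem and no dynamic programming principle, and we use no result of \cite{CT}. The term $\lambda^{-3}\|d\|^4$ does not arise.

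Section \ref{sec:arc} recalls the model and states the results. Section \ref{sec:compare} relates our argument to earlier work, and Section \ref{sec:proof} contains the complete proofs. The appendix gives two examples which show the limits of the results and are not needed for the proofs.

\paragraph{Notation:} We write $[K]=\{1,\dots,K\}$, $\Delta^K$ for the probability simplex in $\sR^K$ and $e_i$ for the standard basis vectors. The Euclidean inner product and norm of vectors and tensors are $\ip{\cdot}{\cdot}$ and $|\cdot|$, and $\del^k$ is the full derivative of order $k$. The constant $C$ may change from line to line. It depends on the data of the problem, including the discount factor, but never on the state, the time, the policy or $\lambda$. The same applies to constants implied by $\cO$.

\section{The Asymptotic Randomised Control (ARC) approximation}
\label{sec:arc}

The model, the assumptions and the index in this section are those of \cite[Section 2]{CT}, where the reader will also find the bandit problems which motivate them.

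\subsection{The diffusive control problem}

The state is $x=(m,d)\in\cX:=\Theta\times\cD\subseteq\sR^p\times\sR^q$, where $m$ estimates an unknown parameter and $d$ measures its uncertainty. Playing arm $i\in[K]$ moves the state according to a measurable map $\Phi:\cX\times[K]\times[0,1]\to\cX$ of the form
\[
\Phi(x,i,\xi)=x+\big(\mu_i(x)+\sigma_i(x)z(x,i,\xi),\; b_i(x)\big),
\]
where $\xi$ is uniform on $[0,1]$, and $\mu_i$, $b_i$, $\sigma_i$, $z$ take values in $\sR^p$, $\sR^q$, $\sR^{p\times r}$, $\sR^r$.

A policy is a measurable map $\varphi:\sN\times\cX\to\Delta^K$. Given the history up to time $t$, an arm $A_{t+1}$ is drawn with law $U_{t+1}:=\varphi(t+1,X_t)$. Then $X_{t+1}:=\Phi(X_t,A_{t+1},\xi_{t+1})$, where $\xi_{t+1}$ is uniform and independent of the history and the arm. For expected rewards $f:\cX\to\sR^K$, a discount factor $\beta\in(0,1)$ and $X_0=x$, let
\[
V^\varphi(x):=\sE\Big[\sum_{t=0}^\infty\beta^t\ip{U_{t+1}}{f(X_t)}\Big],\qquad V(x):=\sup_\varphi V^\varphi(x).
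\]

\begin{Assumption}\label{H1}
The function $f$ is three times differentiable, with bounded derivatives of orders one, two and three.
\end{Assumption}

\begin{Assumption}\label{H2}
The set $\cD$ is compact and, for some norm $\|\cdot\|$, the following hold for every arm $i$ and every state $x=(m,d)$.
\begin{enumerate}[(i)]
\item $\|d+b_i(x)\|\le\|d\|$.
\item The vector $z=z(x,i,\xi)$ has mean zero, identity covariance and $\sE|z|^3\le C$.
\item Each coefficient $\psi\in\{b_i,\mu_i,\sigma_i\sigma_i^\top\}$ is differentiable, with
\[
|\psi(x)|\le C\|d\|^2,\qquad |\del_m\psi(x)|\le C\|d\|^2,\qquad |\del_d\psi(x)|\le C\|d\|.
\]
\end{enumerate}
\end{Assumption}

The next variant allows uncertainty to increase, as it can under Kalman filtering.

\begin{Assumption}\label{H3}
All of (H.\ref{H2}) holds, except possibly (i).
\end{Assumption}

We write $h:=\max_{d\in\cD}\|d\|$. Conditions (H.\ref{H1}) and (H.\ref{H2})(iii) are understood to hold on the segments joining a state to its successors. This is automatic when $\cX$ is convex, and it is implicit in the use of Taylor's theorem and the mean value inequality in \cite{CT}.

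\subsection{From entropy regularisation to the ARC index}

\begin{Definition}\label{def:entropy}
Let $S:\sR^K\to\sR$ be convex, non-decreasing in each coordinate, and three times differentiable with bounded derivatives of orders one to three. Suppose that $S(a+(c,\dots,c))=S(a)+c$ for $c\in\sR$, and that
\[
\cH(u):=\inf_{y\in\sR^K}\big(S(y)-\ip{u}{y}\big)
\]
is bounded on $\Delta^K$. We then call $\cH$ a \emph{smooth entropy}. For $\lambda>0$, we put $\Sl(a):=\lambda S(a/\lambda)$ and $\nu^\lambda:=\del\Sl$.
\end{Definition}

For example, $S(a)=\ln\sum_ie^{a_i}$ gives the Shannon entropy. Fix a smooth entropy, and define the regularised values
\[
V^{\lambda,\varphi}_\infty(x):=\sE\Big[\sum_{t=0}^\infty\beta^t\Big(\ip{U_{t+1}}{f(X_t)}+\lambda\cH(U_{t+1})\Big)\Big],\qquad
V^\lambda_\infty(x):=\sup_\varphi V^{\lambda,\varphi}_\infty(x).
\]
With $F^\lambda:=\Sl\circ f$ and $\gamma:=\beta/(1-\beta)$, the ARC index is
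\begin{equation}\label{eq:index}
\alpha^\lambda:=f+\gamma L^\lambda,\qquad
L^\lambda_i:=\ip{\del_dF^\lambda}{b_i}+\ip{\del_mF^\lambda}{\mu_i}+\tfrac12\ip{\del_m^2F^\lambda}{\sigma_i\sigma_i^\top}.
\end{equation}
By the chain rule, the three derivatives of $F^\lambda$ here are the functions $\mathcal B^\lambda$, $\mathcal M^\lambda$ and $\Sigma^\lambda$ of \cite[(2.20)]{CT}. The term $\gamma L^\lambda$ is the learning premium, and the ARC policy is $\varphi^\lambda(t,x):=\nu^\lambda(\alpha^\lambda(x))$.

\subsection{Statement of the main results}

The first result is \cite[Theorem 2.1]{CT}, with the term $\lambda^{-3}\|d\|^4$ removed from both bounds.

\begin{Theorem}[Regularised problem]\label{thm:main}
Under (H.\ref{H1}) and (H.\ref{H2}), there is a constant $C$ such that, for all $x=(m,d)\in\cX$ and $\lambda>0$,
\begin{align*}
\big|V^\lambda_\infty(x)-(1-\beta)^{-1}\Sl(\alpha^\lambda(x))\big|&\le C\|d\|^3(1+\lambda^{-2}),\\
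V^\lambda_\infty(x)-V^{\lambda,\varphi^\lambda}_\infty(x)&\le C\|d\|^3(1+\lambda^{-2}).
\end{align*}
\end{Theorem}

The order $\lambda^{-2}\|d\|^3$ in the first bound is attained (Example \ref{ex:sharp}). For the unregularised problem, the weight of the entropy is allowed to depend on the state.

\begin{Theorem}[Unregularised problem]\label{thm:unreg}
Assume (H.\ref{H1}) and (H.\ref{H2}). Let $\bl:\cX\to(0,\infty)$ be measurable, with $\underline c\|d\|^\kappa\le\bl(m,d)\le\bar c\|d\|^\kappa$ for some $\underline c,\bar c,\kappa>0$, and put $\varphi^{\bl}(t,x):=\varphi^{\bl(x)}(t,x)$. There is a constant $C$, which may depend on $\underline c,\bar c,\kappa$, such that for all $x=(m,d)\in\cX$,
\[
V(x)-V^{\varphi^{\bl}}(x)\le C\big(\|d\|^\kappa+\|d\|^{2-\kappa}\big).
\]
\end{Theorem}

Since $2\|d\|^{2-\kappa}\le\|d\|^\kappa+\|d\|^{4-3\kappa}$, this implies the bound $C(\|d\|^{3-2\kappa}+\|d\|^{4-3\kappa}+\|d\|^\kappa)$ of \cite[Theorem 2.2]{CT}.

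\begin{Remark}\label{rem:zero}
The conditions on $\bl$, which are taken from \cite{CT}, force $\delta:=\min_{d\in\cD}\|d\|>0$. For $\kappa\le2$, our constant does not depend on $\delta$, and the proof also allows $0\in\cD$ if the policy plays an arm maximising $f_i$ when $d=0$. For $\kappa>2$, our constant depends on $\delta$, and the extension to $0\in\cD$ is false (Example \ref{ex:kappa}).
\end{Remark}

The same proofs give the corresponding form of \cite[Theorem 2.4]{CT}.

\begin{Theorem}\label{thm:kalman}
If (H.\ref{H2}) is weakened to (H.\ref{H3}), Theorems \ref{thm:main} and \ref{thm:unreg} remain true with $h$ in place of $\|d\|$ in the error bounds.
\end{Theorem}

We do not revisit the complete learning result \cite[Theorem 2.3]{CT}, which is independent of these error bounds.

\section{Comparison with earlier approaches}
\label{sec:compare}

\paragraph{The one-step estimate:} Lemma \ref{lem:step} below is a stationary and sharper form of \cite[Lemma 5.3]{CT}. The use of Taylor's theorem comes from there, and our product-rule bound on $L^\lambda$ is essentially \cite[Lemma 5.2]{CT}. The difference lies in the function being expanded. In \cite{CT}, the premium is frozen at a value $c$ and $\Sl\circ(f+c)$ is expanded. The coefficients are then moved from $f+c$ to $f$, and finally the premium is unfrozen. Moving the Hessian costs $\lambda^{-3}\|d\|^4$, which is the dominant error when $\lambda\ll\|d\|$. We expand $\Sl\circ f$ itself, and bound the rest by its first derivative.

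\paragraph{From one step to the infinite horizon:} This is the main saving. The proof in \cite{CT} introduces horizon-dependent indices and policies, and runs two inductions \cite[Theorem 5.4]{CT}. It then proves separately that the approximate values, the optimal values and the values of the policies converge \cite[Section 5.3 and Theorems A.2--A.3]{CT}. We replace all of this by the summation in Section \ref{sec:reg}.

Summing one-step errors along a trajectory is a classical verification technique. Versions of it appear as the Bellman residual bounds of Williams and Baird \cite{WB}, the reward shaping of Ng, Harada and Russell \cite{NHR} and the performance difference lemma of Kakade and Langford \cite{KL} (see \cite{GSP,OD} for regularised problems). Braverman, Gurvich and Huang \cite{BGH} likewise bound approximation errors by discounted sums of Taylor remainders. Our point is that the technique applies directly to the stationary ARC index.

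\paragraph{The unregularised problem:} In \cite{CT}, this bound is deduced from the regularised one by a further induction, over policies which switch to an optimal policy. We instead compare both values with $(1-\beta)^{-1}\max_if_i$.

\section{Proof of the main results}
\label{sec:proof}

Fix an initial state $x_0=(m_0,d_0)$. Put $\rho:=\|d_0\|$ under (H.\ref{H2}), and $\rho:=h$ under (H.\ref{H3}). In either case, $\rho\le h$ and no transition leaves
\[
\cX_\rho:=\{(m,d)\in\cX:\|d\|\le\rho\}.
\]
We prove the bounds in terms of $\rho$, so Theorem \ref{thm:kalman} is proved along with the other two. We write $\Lambda:=1+\lambda^{-1}$, and omit the superscript $\lambda$ from $F$, $L$, $\alpha$ and $\nu$.

\subsection{Elementary bounds}

Monotonicity and the translation property of $S$ give $\nu(a)\in\Delta^K$. Taking $y=a/\lambda$ in the definition of $\cH$ gives Fenchel's inequality,
\begin{equation}\label{eq:fenchel}
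\ip{u}{a}+\lambda\cH(u)\le\Sl(a)\quad\text{for }u\in\Delta^K,\quad\text{with equality if }u=\nu(a).
\end{equation}
Equality holds because, for this $u$, the convex function $S(y)-\ip{u}{y}$ has zero gradient at $a/\lambda$.

For $k=1,2,3$ we have $|\del^k\Sl|\le C\lambda^{1-k}$. Hence the chain rule, (H.\ref{H1}) and (H.\ref{H2})(iii) give
\begin{equation}\label{eq:FL}
|\del^kF|\le C\Lambda^{k-1}\quad(k=1,2,3),\qquad |L(m,d)|\le C\Lambda\|d\|^2.
\end{equation}

For $x\in\cX_\rho$ and $i\in[K]$, consider the jump $J:=\Phi(x,i,\xi)-x$ and put $R:=\rho(1+|z(x,i,\xi)|)$. Since $|\sigma_i|^2=\operatorname{Tr}(\sigma_i\sigma_i^\top)$, (H.\ref{H2})(ii)--(iii) give
\begin{equation}\label{eq:jump}
|J|\le CR,\qquad \sE R\le C\rho,\qquad \sE R^3\le C\rho^3.
\end{equation}
As $\del f$ is bounded, it follows that, under every policy,
\begin{equation}\label{eq:drift}
\sE|f(X_t)-f(x_0)|\le Ct\rho.
\end{equation}

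\subsection{Analysis of a single step}

Let $W:=\Sl\circ\alpha$. We show that $L_i$ is, up to third order, the expected change in $W$ when arm $i$ is played.

\begin{Lemma}\label{lem:step}
For all $x\in\cX_\rho$, $i\in[K]$ and $\lambda>0$,
\[
\big|\sE\,W(\Phi(x,i,\xi))-W(x)-L_i(x)\big|\le C\Lambda^2\rho^3.
\]
\end{Lemma}

\begin{proof}
Fix $\xi$, restrict all functions to the segment $x+sJ$, $0\le s\le1$, and write a prime for the derivative in $s$. On this segment $\|d\|\le\rho$, by convexity of the norm. The $d$-component of $J$ is $b_i(x)$, so by (H.\ref{H2})(iii), every coefficient $\psi$ of every arm satisfies
\[
|\psi|\le C\rho^2,\qquad |\psi'|\le C\rho^2|J|+C\rho|b_i(x)|\le C\rho^2R.
\]
Each term of $L$ in \eqref{eq:index} pairs such a coefficient with a first or second derivative of $F$. The product rule and \eqref{eq:FL} therefore give $|L'|\le C\Lambda^2\rho^2R$. Now
\[
(W-F)'=\ip{\nu(f+\gamma L)-\nu(f)}{f'}+\gamma\ip{\nu(f+\gamma L)}{L'}.
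\]
Since $\nu$ is $C\lambda^{-1}$-Lipschitz, $|\nu|\le1$ and $|f'|\le CR$, we obtain
\[
|(W-F)'|\le C\lambda^{-1}|L|R+\gamma|L'|\le C\Lambda^2\rho^2R\le C\Lambda^2R^3.
\]
The mean value theorem for $W-F$ and Taylor's theorem for $F$ thus yield
\[
W(x+J)-W(x)=\ip{\del F(x)}{J}+\tfrac12\ip{\del^2F(x)}{JJ^\top}+\cO(\Lambda^2R^3).
\]
The jump has mean $v:=(\mu_i(x),b_i(x))$. Its covariance is $\sigma_i\sigma_i^\top(x)$ in the $m$-block and zero elsewhere. By \eqref{eq:index} and \eqref{eq:jump}, the right-hand side therefore has expectation
\[
L_i(x)+\tfrac12\ip{\del^2F(x)}{vv^\top}+\cO(\Lambda^2\rho^3).
\]
The middle term is $\cO(\Lambda\rho^4)$, which is absorbed in the last because $\rho\le h$ and $\Lambda\ge1$.
\end{proof}

\subsection{Analysis of the regularised problem}
\label{sec:reg}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\eps:=C\Lambda^2\rho^3$ be the bound in Lemma \ref{lem:step}. For any policy $\varphi$, put
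\[
r_t:=\sE\big[\ip{U_{t+1}}{f(X_t)}+\lambda\cH(U_{t+1})\big],\qquad
w_t:=\sE\,W(X_t),\qquad
\ell_t:=\sE\ip{U_{t+1}}{L(X_t)}.
\]
For fixed $\lambda$, the functions $L$ and $\cH$ are bounded and $\Sl$ is Lipschitz. By \eqref{eq:drift}, the three integrands thus have absolute moments growing at most linearly in $t$, and the series below converge absolutely.

Conditioning on $(X_t,A_{t+1})$ and applying Lemma \ref{lem:step} gives $\ell_t=w_{t+1}-w_t-\theta_t$ with $|\theta_t|\le\eps$. Hence \eqref{eq:fenchel}, with $a=\alpha(X_t)$ and $u=U_{t+1}$, gives
\[
r_t\le w_t-\gamma\ell_t=\frac{w_t-\beta w_{t+1}}{1-\beta}+\gamma\theta_t,
\qquad\text{with equality if }\varphi=\varphi^\lambda.
\]
Multiply by $\beta^t$ and sum, noting that $\sum_{t\ge0}\beta^t(w_t-\beta w_{t+1})=W(x_0)$. The equality for $\varphi^\lambda$ and the inequality for every $\varphi$ give
\[
\frac{W(x_0)-\gamma\eps}{1-\beta}\;\le\;V^{\lambda,\varphi^\lambda}_\infty(x_0)\;\le\;V^\lambda_\infty(x_0)\;\le\;\frac{W(x_0)+\gamma\eps}{1-\beta}.
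\]
Both claims follow, as $\Lambda^2\le2(1+\lambda^{-2})$.
\end{proof}

\subsection{Analysis of the unregularised problem}

\begin{proof}[Proof of Theorem \ref{thm:unreg}]
Let $f^*:=\max_if_i$. By \eqref{eq:drift}, under every policy, $\sum_t\beta^t\,\sE f^*(X_t)$ lies within $C\rho$ of $(1-\beta)^{-1}f^*(x_0)$. Thus $V(x_0)\le(1-\beta)^{-1}f^*(x_0)+C\rho$, and every policy $\varphi$ satisfies
\begin{equation}\label{eq:greedy}
V(x_0)-V^\varphi(x_0)\le C\rho+\sum_{t=0}^\infty\beta^t\,\sE\big[f^*(X_t)-\ip{U_{t+1}}{f(X_t)}\big].
\end{equation}
At a state $x=(m,d)\in\cX_\rho$, take $\lambda=\bl(x)$, $u=\nu(\alpha(x))$ and an arm $j$ with $f_j(x)=f^*(x)$. By \eqref{eq:fenchel}, $\alpha_j(x)+\lambda\cH(e_j)\le\ip{u}{\alpha(x)}+\lambda\cH(u)$. Together with \eqref{eq:FL}, this gives
\[
f^*(x)-\ip{u}{f(x)}\le C\lambda+2\gamma|L(x)|\le C\big(\rho^\kappa+\rho^2+\|d\|^{2-\kappa}\big).
\]
Here $\|d\|^{2-\kappa}\le\rho^{2-\kappa}$ if $\kappa\le2$, and $\|d\|^{2-\kappa}\le(h/\delta)^{\kappa-2}\rho^{2-\kappa}$ if $\kappa>2$, with $\delta$ as in Remark \ref{rem:zero}. To conclude, substitute into \eqref{eq:greedy} and use $\rho^2\le h\rho$ and $2\rho\le\rho^\kappa+\rho^{2-\kappa}$.
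\end{proof}

\begin{Remark}
By \eqref{eq:greedy}, the greedy policy, which always maximises $f_i$, also loses $\cO(\rho)$. For fixed $\beta$, the rate in Theorem \ref{thm:unreg} therefore does not distinguish ARC from greedy play. It is Theorem \ref{thm:main} which depends on the precise form of the learning premium.
\end{Remark}

\appendix

\section{Two examples}

Both examples use the Shannon entropy and $\cD=[0,1]$. The noise $z=z(\xi)$ is scalar and bounded, with mean zero and variance one. Assumptions (H.\ref{H1}) and (H.\ref{H2}) are immediate in each case.

\begin{Example}[Sharpness of the value estimate]\label{ex:sharp}
Let $K=2$, $\Theta=\sR$, $f=(m,0)$, $\mu_i=b_i=0$, $\sigma_i=d$ and $\tau:=\sE z^3\ne0$. Then $F(m)=\lambda g(m/\lambda)$ with $g(y)=\ln(1+e^y)$, and $W=F+\frac12\gamma d^2\del_m^2F$. The state $X_t=(M_t,d)$ does not depend on the policy, so $V^\lambda_\infty=\sum_t\beta^t\,\sE F(M_t)$ by \eqref{eq:fenchel}. The first four moments of $M_t-m$ are $0$, $td^2$, $t\tau d^3$ and $\cO(t^2d^4)$. As $g^{(4)}$ is bounded, Taylor's theorem gives
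\[
V^\lambda_\infty-\frac{W}{1-\beta}=\frac{\beta\tau\,g'''(m/\lambda)}{6(1-\beta)^2}\,\lambda^{-2}d^3+\cO(\lambda^{-3}d^4).
\]
Since $g'''(1)\ne0$, the error has exact order $\lambda^{-2}d^3$ when $m=\lambda$ and $d/\lambda$ is small.
\end{Example}

\begin{Example}[The case $\kappa>2$ with $0\in\cD$]\label{ex:kappa}
Let $K=3$, $\Theta=\sR^2$, $f=(m_1,-m_1,m_2)$, $\mu_i=0$, $b_i=-d^2$, $\sigma_1=\sigma_2=0$, $\sigma_3=de_1$ and $\bl=d^\kappa$ with $\kappa>2$. At $m=(0,-N)$, with $N,d>0$, the index is $(0,0,-N+\gamma\omega d^{2-\kappa})$ for some $\omega\in[1/3,1/2]$.

Start from this $m$ and $d=1-\eta$, where $0<\eta\le1/2$. For large $N$, uniformly in $\eta$, the policy $\varphi^{\bl}$ first plays arm $1$ or $2$ with probability at least $2/3$. This leaves $m$ unchanged and reduces $d$ to $\eta(1-\eta)$. If $\eta$ is small enough, arm $3$ then has the largest index and is played with probability at least $1/3$. By \eqref{eq:drift}, $V^{\varphi^{\bl}}\le C-2\beta N/9$, whereas always playing arm $1$ shows that $V\ge0$. The loss is therefore unbounded over initial states with $d\in[1/2,1)$.
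\end{Example}

\end{document}
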